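\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Id}{\mathrm{Id}}

\title{A short variational proof of the ensemble controllability of Bloch equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuum of half-spins whose Larmor frequencies fill a bounded
interval, all driven by the same unbounded controls. Beauchard, Coron and Rouchon
proved that every $H^1$ profile can be steered approximately to the uniform state
$e_3$, in the sense of weak $H^1$ convergence and hence in $L^\infty$. We give a
short proof of this theorem. The Dirichlet energy is minimized over an orbit, and
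one differentiation shows that, for the weak limit $M$, the Fourier transform of
$M\times M'$ vanishes. This proof uses no Lie bracket, polynomial approximation or
product formula. We add two independent complements. The first gives explicit Dirac
controls for which the convergence is strong in $H^1$. The second is a short proof
of the same authors' non exact controllability theorem, for small $L^2$ controls
and frequencies filling the real line.
\end{abstract}

\section{Introduction}

\subsection{Studied system, earlier work}

For $a\in\R^3$, let $\Omega(a)$ be the matrix of $X\mapsto a\times X$. Let
$(e_1,e_2,e_3)$ be the canonical basis, and put $\Omega_x:=\Omega(e_1)$,
$\Omega_y:=\Omega(e_2)$, $\Omega_z:=\Omega(e_3)$. The Bloch equation with
dispersion in the Larmor frequency $\omega$ is
\begin{equation}\label{Bloch}
\frac{\partial M}{\partial t}(t,\omega)
=\big(\omega\Omega_z+u(t)\Omega_x+v(t)\Omega_y\big)M(t,\omega),
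\qquad \omega\in I:=(\omega_*,\omega^*).
\end{equation}
Its state is a profile $M(t,\cdot):I\to\Sp$. The real controls $u,v$ are not
allowed to depend on $\omega$. Ensemble controllability is the approximate
controllability of this system.

The question goes back to Li and Khaneja \cite{LK1,LK2}, who use iterated Lie
brackets to produce polynomials in $\omega$. A concise form of their argument, for
the uniform norm, is given by Robin, Augier, Boscain and Sigalotti
\cite[Section 2]{RABS}; see \cite{ABS} for Lie algebraic methods on other
ensembles. Pryor and Khaneja \cite{PK} replace the polynomials by Fourier series,
whose terms they add by repeating small pulses many times.

Beauchard, Coron and Rouchon \cite[Theorem 6]{BCR} proved that, when $I$ is
bounded, $e_3$ is a weak $H^1$ limit of states reachable from any given $H^1$
profile. This global result is the one we regard as the main theorem of
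\cite{BCR}. The same article contains an obstruction to exact controllability and
a local construction of explicit controls. Beauchard, Pereira da Silva and Rouchon
\cite{BPR} later obtained weak $H^1$ stabilization by feedback, near a pole.

\subsection{The difficulty and the idea of the proof}

The controllability proofs in \cite{BCR,LK1,LK2,PK,RABS} first choose a useful
$\omega$-dependent rotation, and then approximate it with controls. Most of the
work lies in this approximation. We omit it altogether, for two reasons.

First, the energy $E(M):=\int_I|M'|^2$ is not weakly continuous, but its increment
$E(gM)-E(M)$ under a fixed smooth field of rotations $g$ passes to weak limits.
Hence no control can lower the energy of the weak limit of a minimizing sequence,
whether or not this limit is reachable.

Second, the resulting first order condition is linear in the direction of
variation. It is therefore enough to test it on the directions
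$\cos(s\omega)a+\sin(s\omega)b$, with $a,b$ orthonormal, one at a time. The system
can follow each of them \emph{exactly}, and their sums never have to be realized.

Several ingredients are borrowed. The minimization of $E$ and the role of
$M\times M'$ come from \cite{BCR}, which follows Nersesyan \cite{N}. The reversal
of the drift is Hahn's spin echo \cite{H}, also used in \cite{BCR,LK2}. Pulses
conjugated by the drift appear in \cite{PK}, and a first variation is tested
against exponentials in the local argument of \cite[Proposition 2]{BPR}. What we
contribute is their combination into a global proof without an approximation step.

\subsection{Outline and notations}

Section \ref{sec:main} proves the main theorem and its corollaries. The next two
sections concern the other themes of \cite{BCR} and are not used in that proof.
Section \ref{sec:explicit} carries the construction of \cite{PK} over to $H^1$, and
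Section \ref{sec:nonexact} reproves the non exact controllability. Section
\ref{sec:comp} compares the proofs. No result of the articles above is assumed.

We write $U[t;u,v,M_0]$ for the solution of (\ref{Bloch}) at time $t$ starting from
$M_0$. A prime denotes $d/d\omega$. The free precession is
$$P_s(\omega):=\exp(s\omega\Omega_z),\qquad s\in\R.$$
We will often use the identity
\begin{equation}\label{conj}
Q\exp(\Omega(a))Q^{-1}=\exp(\Omega(Qa)),\qquad Q\in SO(3),\ a\in\R^3.
\end{equation}

\section{Ensemble controllability with unbounded controls}
\label{sec:main}

Throughout this section $I$ is bounded. The controls are those of \cite{BCR}.

\begin{Def}
Let $D$ be the set of finite real linear combinations of Dirac masses on
$[0,+\infty)$. For $u,v\in D$, the solution of (\ref{Bloch}) precesses freely
between the masses. At a time $t$ where $u$ and $v$ have masses $\beta$ and
$\gamma$, it undergoes the pulse
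$M(t^+)=\exp(\beta\Omega_x+\gamma\Omega_y)M(t^-)$.
\end{Def}

The following theorem is \cite[Theorem 6]{BCR}, and part (i) of its corollary
contains \cite[Corollary 1]{BCR}.

\begin{thm}\label{thm:main}
Let $I$ be bounded. For every $M_0\in H^1(I,\Sp)$, one can find times
$t_n\geqslant0$ and controls $u_n,v_n\in D$ for which $U[t_n^+;u_n,v_n,M_0]$
converges to $e_3$ weakly in $H^1(I,\R^3)$.
\end{thm}

\begin{Cor}\label{cor}
Let $I$ be bounded.

\textbf{(i)} Theorem \ref{thm:main} also holds with step functions $u_n,v_n$. In
both cases the convergence is strong in $L^\infty$ and in $H^s$ for $s<1$.

\textbf{(ii)} Let $M_0,M_1:\overline I\to\Sp$ be continuous (resp.\ measurable).
Step function controls steer $M_0$ arbitrarily close to $M_1$ in $L^\infty$ (resp.\
in $L^2$), in a finite time that depends on the data and on the accuracy.

\textbf{(iii)} If $M_0,M_1:\overline I\to\Sp$ are continuous, there are
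$u,v\in L^\infty_{loc}([0,+\infty))$ and $t_n\to+\infty$ such that
$U[t_n;u,v,M_0]\to M_1$ uniformly.
\end{Cor}

Let $G$ be the group of smooth maps $\R\to SO(3)$ generated, under pointwise
multiplication, by the constant rotations and the $P_s$, $s\in\R$. The only
property of the dynamics that we need is the following one, checked in Section
\ref{subsec:lem}.

\begin{Lem}\label{lem}
For every $g\in G$, there are $T\geqslant1$ and $u,v\in D$ such that
$U[T^+;u,v,M]=gM$ for every profile $M$.
\end{Lem}

\subsection{Proof of Theorem \ref{thm:main} from Lemma \ref{lem}}

Let $m:=\inf\{E(gM_0);\ g\in G\}$, and choose $g_n\in G$ such that $M_n:=g_nM_0$
satisfies $E(M_n)\to m$. Since $|M_n|=1$, this sequence is bounded in $H^1$. After
extraction, it converges weakly in $H^1$ and uniformly to some $M\in H^1(I,\Sp)$.

\medskip
\emph{First step: $E(gM)\geqslant E(M)$ for every $g\in G$.}
Since $|gM_n'|=|M_n'|$, we have
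\begin{equation}\label{increment}
E(gM_n)-E(M_n)=\int_I\Big(|g'M_n|^2+2\,(g'M_n)\cdot(gM_n')\Big)\,d\omega,
\end{equation}
and the same identity holds for $M$. In $L^2$, $g'M_n\to g'M$ strongly and
$gM_n'\to gM'$ weakly. So the right-hand side tends to $E(gM)-E(M)$. The left-hand
side is at least $m-E(M_n)$, which tends to $0$.

\medskip
\emph{Second step: $M$ is constant.}
Let $s\neq0$, let $a,b\in\R^3$ be orthonormal, and let $Q$ be the rotation with
$Qe_1=a$ and $Qe_2=b$. Put
$$f(\omega):=QP_s(\omega)e_1=\cos(s\omega)\,a+\sin(s\omega)\,b.$$
By (\ref{conj}), for every $\theta\in\R$,
\begin{equation}\label{variation}
\exp(\theta\Omega(f))=(QP_s)\exp(\theta\Omega_x)(QP_s)^{-1}\in G.
\end{equation}
This map is smooth in $(\theta,\omega)$, so it sends $M$ to
$M+\theta f\times M+O(\theta^2)$ in $H^1$. By the first step, the energy of this
profile is minimal at $\theta=0$. With $J:=M\times M'\in L^2(I,\R^3)$, we get
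$$0=\int_I(f\times M)'\cdot M'=\int_I f'\cdot J
=s\int_I\cos(s\omega)\,b\cdot J\,d\omega-s\int_I\sin(s\omega)\,a\cdot J\,d\omega.$$
Replacing $b$ by $-b$ shows that the last two integrals vanish separately. Each of
$a$ and $b$ can be any unit vector, so $\int_I e^{-is\omega}J(\omega)\,d\omega=0$
for all $s\neq0$. The Fourier transform is injective, hence $J=0$. Finally, $|M|=1$
gives $M\cdot M'=0$, so $|M'|=|J|=0$.

\medskip
\emph{Conclusion.} Take a constant rotation $Q_0$ with $Q_0M=e_3$. Then
$Q_0g_nM_0\to e_3$ weakly in $H^1$, and Lemma \ref{lem} realizes $Q_0g_n$ with
controls in $D$. $\Box$

\subsection{Proof of Lemma \ref{lem}}
\label{subsec:lem}

The pulse $\Pi:=\exp(\pi\Omega_x)$ satisfies $\Pi^{-1}=\Pi$ and $\Pi e_3=-e_3$.
By (\ref{conj}),
$$P_p\,\Pi\,P_r\,\Pi\,P_p=P_{2p-r}.$$
Given $s\in\R$, choose $p\geqslant1$ and $r>0$ with $2p-r=s$. This realizes $P_s$,
including $P_0=\Id$, by a control with no mass at either end of its time interval.
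By the Euler angle decomposition, a constant rotation is a product of three pulses,
about $e_1$, $e_2$ and $e_1$. After inserting factors $P_0$, every $g\in G$ is thus
an alternating product of factors $P_s$ and pulses, which begins and ends with a
factor $P_s$. Concatenate the corresponding controls. No two pulses occur at the
same time, so the result realizes $g$. $\Box$

\subsection{Proof of Corollary \ref{cor}}

\textbf{(i)} In the control realizing $g\in G$, replace each pulse by an added time
interval of length $\epsilon$ on which $(u,v)=(\beta,\gamma)/\epsilon$. The factor
$\exp(\beta\Omega_x+\gamma\Omega_y)$ becomes
$\exp(\epsilon\omega\Omega_z+\beta\Omega_x+\gamma\Omega_y)$. Hence the new
propagator tends to $g$ in $C^1(\overline I)$ as $\epsilon\to0$. For the $n$-th
control, choose $\epsilon$ so that the final state moves by less than $1/n$ in
$H^1$. The strong convergences follow from the compact embeddings of $H^1(I)$.

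\textbf{(ii)} Piecewise geodesic curves belong to $H^1$ and are dense in both
settings. (In the measurable case, approximate first by a step function.) The
elements of $G$ preserve the $L^\infty$ and $L^2$ distances. Given $\eta>0$, the
proof of Theorem \ref{thm:main} therefore provides $h_0,h_1\in G$ with
$\|h_jM_j-e_3\|<\eta$, and then $\|h_1^{-1}h_0M_0-M_1\|<2\eta$. Apply Lemma
\ref{lem} and replace the pulses as in (i).

\textbf{(iii)} Apply (ii) repeatedly, with accuracy $2^{-n}$ at stage $n$. The
state remains continuous in $\omega$. Each stage lasts at least one unit of time, so
the concatenated control is locally bounded. $\Box$

\section{Explicit controls and strong convergence}
\label{sec:explicit}

The proof above does not exhibit the controls. One can exhibit them by running the
Fourier synthesis of \cite{PK} in $H^1$. The tool is the Lie product formula, as in
\cite[Lemma 13]{RABS} and in the approximation of loops by polynomial loops
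\cite[Section 3.5]{PS}. From now on we identify $c\in\C$ with
$(\Re c,\Im c,0)\in\R^3$, so that $P_sc=e^{is\omega}c$ and $c\times e_3=-ic$.

Let $I$ be bounded and $M_0\in H^1(I,\Sp)$. The curve $M_0$ has finite length, so
its image has zero area. We may thus choose $Q\in SO(3)$ such that $QM_0=(x,y,z)$
satisfies $z>-1$ on $\overline I$. Set
$$f:=\chi(z)\,(y-ix),\qquad \chi(z):=\int_0^{+\infty}\frac{dt}{1+2zt+t^2}.$$
As $\chi$ is smooth on $(-1,+\infty)$, we have $f\in H^1(I,\C)$. Extend $f$ to a
$2|I|$-periodic function, even about $\omega_*$. Let $\sum_k c_ke^{ik\tau\omega}$
be its Fourier series, where $\tau:=\pi/|I|$.

\begin{thm}\label{thm:explicit}
For $I$ bounded and $M_0\in H^1(I,\Sp)$, the elements
$$g_{N,n}:=\Big(\prod_{k=-N}^{N}P_{k\tau}\exp\big(\Omega(c_k)/n\big)P_{-k\tau}\Big)^n Q$$
of $G$ satisfy
$\displaystyle\lim_{N\to\infty}\lim_{n\to\infty}\|g_{N,n}M_0-e_3\|_{H^1}=0$.
\end{thm}

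The proof of Lemma \ref{lem} turns $g_{N,n}$ into explicit controls in $D$.

\medskip
\textbf{Proof of Theorem \ref{thm:explicit}:}
We have $\chi(\cos\vartheta)\sin\vartheta=\vartheta$ for $0\leqslant\vartheta<\pi$.
So $f$ points along $(QM_0)\times e_3$, and $|f|$ is the angle between $QM_0$ and
$e_3$. Hence $\exp(\Omega(f))QM_0=e_3$.

We work in the Banach algebra of bounded operators on $H^1(I,\R^3)$, where
multiplication by $\Omega(h)$ has norm at most $C\|h\|_{H^1}$. Fix $N$ and put
$$A_k:=\Omega(c_ke^{ik\tau\omega}),\qquad S_N:=\sum_{|k|\leqslant N}A_k,\qquad
\alpha:=\sum_{|k|\leqslant N}\|A_k\|.$$
By (\ref{conj}), $g_{N,n}=V^nQ$ with $V:=\prod_k\exp(A_k/n)$. Both $V$ and
$W:=\exp(S_N/n)$ have norm at most $e^{\alpha/n}$, and both equal
$\Id+S_N/n+O(n^{-2})$. By telescoping,
$$\|V^n-\exp(S_N)\|=\|V^n-W^n\|\leqslant ne^{\alpha}\|V-W\|=O(1/n).$$
The periodic extension of $f$ is locally $H^1$, so its Fourier series converges in
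$H^1(I)$. Therefore $\exp(S_N)\to\exp(\Omega(f))$ as $N\to\infty$. $\Box$

\section{Non exact controllability with small controls}
\label{sec:nonexact}

Here $I=\R$ and $M_0=e_3$. As in \cite{BCR}, we write $w:=-v+iu$ and $M=(x,y,z)$,
and we consider the end point map
$$F_T(w):=(x+iy)(T,\cdot).$$
The spaces $L^2(0,T)$ and $X:=L^2\cap C^0_b(\R)$ consist of complex valued functions
and are regarded as real Banach spaces. Let $B_R$ be the open ball of $L^2(0,T)$
with center $0$ and radius $R$. The case $R=1/(4\sqrt{3T})$ of the next statement
gives \cite[Theorem 2]{BCR}.

\begin{thm}\label{thm:nonexact}
Let $T>0$ and $0<R\leqslant1/(4\sqrt T)$. Then $F_T(B_R)$ is a $C^\infty$
submanifold of $X$ of infinite codimension. It contains points arbitrarily close to
$0$ that lie outside its tangent space at $0$.
\end{thm}

\textbf{Proof of Theorem \ref{thm:nonexact}:}

\emph{First step: $F_T$ is a power series.}
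The function $Y:=P_{-t}M$ solves $\partial_tY=\Omega(-iw(t)e^{-i\omega t})Y$. For
$w_1,w_2,\ldots\in L^2(0,T)$, define $Y_0:=e_3$ and
$$Y_n(t,\omega):=\int_0^t\Omega\big(-iw_n(s)e^{-i\omega s}\big)Y_{n-1}(s,\omega)\,ds.$$
These functions are continuous, and $Y_1=-\int_0^tw_1(s)e^{-i\omega s}ds$. Plancherel's
theorem bounds $Y_1$ in $L^2(\R)$. By Minkowski's inequality, each further
integration costs at most a factor $\|w_n\|_{L^1}\leqslant\sqrt T\|w_n\|_{L^2}$.
Thus, for $n\geqslant1$ and $t\in[0,T]$,
\begin{equation}\label{bounds}
\|Y_n(t)\|_{L^\infty}\leqslant T^{\frac n2}\prod_{j=1}^n\|w_j\|_{L^2},\qquad
\|Y_n(t)\|_{L^2}\leqslant\sqrt{2\pi}\,T^{\frac{n-1}2}\prod_{j=1}^n\|w_j\|_{L^2}.
\end{equation}
When all the $w_j$ equal $w\in B_R$, the sum $\sum_nY_n$ converges to $Y$. So
$F_T(w)=\sum_{n\geqslant1}\Lambda_n(w,\ldots,w)$, where the $n$-linear map
$\Lambda_n$ is $e^{i\omega T}$ times the horizontal part of $Y_n(T)$. By
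(\ref{bounds}), this series can be differentiated term by term any number of times.
Hence $F_T:B_R\to X$ is smooth, and its differential at $0$ is
$$Lw:=\Lambda_1(w)=-\int_0^Tw(t)e^{i\omega(T-t)}dt.$$

\emph{Second step: the image is a graph.}
The map $L/\sqrt{2\pi}$ is an isometry from $L^2(0,T)$ into $L^2(\R)$. So
$K:=L^*/(2\pi)$ satisfies $KL=\Id$ and has norm $1/\sqrt{2\pi}$ on $L^2(\R)$. Then
$LK$ is a bounded projection of $X$ onto the range of $L$. Its kernel $X_0$ is
infinite dimensional: by Plancherel's theorem, it contains
$\int\phi(t)e^{i\omega(T-t)}dt$ for every $\phi\in C_c^\infty(\R\setminus[0,T])$.

Let $\Phi:=KF_T$. The second bound in (\ref{bounds}) gives
$$\|d\Phi(w)-\Id\|\leqslant\sum_{n\geqslant2}n\,4^{1-n}=\frac79,\qquad w\in B_R.$$
Since $B_R$ is convex, $\Phi$ is injective. By the inverse function theorem, it is a
diffeomorphism onto an open subset $\mathcal O$ of $L^2(0,T)$. Consequently
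$$F_T(B_R)=\{Lp+h(p);\ p\in\mathcal O\},\qquad
h:=(\Id-LK)\circ F_T\circ\Phi^{-1}:\mathcal O\to X_0.$$
This is a smooth graph, hence a submanifold of infinite codimension. As $h(0)=0$ and
$dh(0)=0$, its tangent space at $0$ is the range of $L$.

\medskip
\emph{Third step: constant controls leave the tangent space.}
Every $Lp$ extends to an entire function of $\omega$, bounded by $\|p\|_{L^1}$ on the
upper half plane. For the constant control $w=\epsilon\in(0,R/\sqrt T)$, we have
$M(T)=\exp(T\Omega(0,-\epsilon,\omega))e_3$, and Rodrigues' rotation formula gives
$$F_T(\epsilon)(\omega)=-\epsilon\Big(\frac{\sin\rho T}{\rho}
+i\omega\,\frac{1-\cos\rho T}{\rho^2}\Big),\qquad\rho^2=\omega^2+\epsilon^2.$$
This function of $\omega$ is entire too. At $\omega=i\lambda$, with
$\lambda>\epsilon$ and $\sigma:=\sqrt{\lambda^2-\epsilon^2}$, its value is
$$\frac{\epsilon}{\sigma^2}\big(\lambda\cosh\sigma T-\sigma\sinh\sigma T-\lambda\big)
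\geqslant\frac{\epsilon}{\sigma^2}\Big(\frac{\epsilon^2}{2\lambda}\cosh\sigma T-\lambda\Big),$$
because $\lambda-\sigma\geqslant\epsilon^2/(2\lambda)$. The right-hand side tends to
$+\infty$ with $\lambda$. So $F_T(\epsilon)$ is not in the range of $L$, however
small $\epsilon$ is. $\Box$

\begin{rk}
The statement for a bounded interval \cite[Theorem 5]{BCR} does not need Theorem
\ref{thm:nonexact}. For $M_0=e_3$ and $u,v\in L^1(0,T)$, the Picard iterates of
(\ref{Bloch}) are polynomials in $\omega$ and converge locally uniformly on $\C$.
So $(x+iy)(T,\cdot)$ is entire. It is bounded by $1$ on $\R$, so it cannot agree on
an interval with $\epsilon\omega$, for any $\epsilon\neq0$.
\end{rk}

\section{Comparison}
\label{sec:comp}

The proof of Theorem \ref{thm:main} in \cite[Section 4]{BCR} has three layers, each
of which is replaced here by an identity or a single observation.
\begin{itemize}
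\item Nested commutators of every order produce infinitesimal rotations with
polynomial coefficients, up to errors measured in $\mathcal L(H^1)$ (Proposition 5
there). We use only the exact identity (\ref{variation}).
\item A descent lemma is proved uniformly along weakly convergent sequences (Lemma 1
there). It is then applied to a set of weak limits, whose closedness requires a
diagonal argument. We pass to the limit once, in (\ref{increment}).
\item Profiles lying in the equator are treated separately, and a second
minimization moves the constant limit to $e_3$. Neither is needed, because $G$
contains the constant rotations.
\end{itemize}

The argument in \cite[Section 2]{RABS} uses product formulas for sums and for
brackets, the Stone--Weierstrass theorem, a local logarithm and connectedness. The
method of \cite{PK} avoids brackets. However, as Section \ref{sec:explicit} shows,
turning it into an $H^1$ proof takes a lift of the profile to a field of rotations,
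a Fourier approximation of the lift, and a product formula in a Banach algebra.
Beyond the spin echo, the proof of Theorem \ref{thm:main} above uses only compactness
in $H^1$ and the injectivity of the Fourier transform.

The longer arguments do give information that this proof does not. Those of
\cite{LK2,RABS} allow bounded controls and dispersion in the field amplitude, for the
uniform norm. Fourier synthesis gives explicit controls and strong convergence.
Finally, \cite[Theorem 7]{BCR} states a contraction estimate near $-e_3$, with an
explicit control time. We do not reprove that estimate. Its consequence, uniform
convergence to $-e_3$ along a sequence of times, holds for every continuous initial
profile by Corollary \ref{cor} (iii).

\begin{thebibliography}{99}

\bibitem{ABS} A. Agrachev, Yu. Baryshnikov and A. Sarychev,
Ensemble controllability by Lie algebraic methods,
\emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 921--938.

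\bibitem{BCR} K. Beauchard, J.-M. Coron and P. Rouchon,
Controllability issues for continuous-spectrum systems and ensemble controllability
of Bloch equations, \emph{Comm. Math. Phys.} 296 (2010), 525--557.
Statements are numbered as in the preprint arXiv:0903.2720.

\bibitem{BPR} K. Beauchard, P. S. Pereira da Silva and P. Rouchon,
Stabilization for an ensemble of half-spin systems, arXiv:1007.1334.

\bibitem{H} E. L. Hahn, Spin echoes, \emph{Phys. Rev.} 80 (1950), 580--594.

\bibitem{LK1} J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles,
\emph{Phys. Rev. A} 73 (2006), 030302.

\bibitem{LK2} J.-S. Li and N. Khaneja, Ensemble control of Bloch equations,
\emph{IEEE Trans. Automat. Control} 54 (2009), 528--536.

\bibitem{N} V. Nersesyan, Growth of Sobolev norms and controllability of the
Schr\"odinger equation, \emph{Comm. Math. Phys.} 290 (2009), 371--387.

\bibitem{PS} A. Pressley and G. Segal, \emph{Loop Groups},
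Oxford University Press, 1986.

\bibitem{PK} B. Pryor and N. Khaneja, Fourier synthesis methods for control of
inhomogeneous quantum systems, arXiv:0705.2566.

\bibitem{RABS} R. Robin, N. Augier, U. Boscain and M. Sigalotti,
Ensemble qubit controllability with a single control via adiabatic and rotating wave
approximations, arXiv:2003.05831.

\end{thebibliography}

\end{document}
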